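# Omitted variable bias that no method can avoid: An exact analysis of inference with sparse controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of the omitted variable bias (OVB) of Lasso-based inference is unavoidable. Consider a linear model with Gaussian errors and $p$ independent Gaussian controls, at most $k$ of which matter, where $k=o(n)$ and $\log k=o(\log p)$. Each parameter value has a set $V$ of visible controls, determined by an information price of $(\log p)/n$ per control. The other relevant controls act as unobserved confounders. Among honest confidence intervals that ignore the labels of the controls, the shortest has half-length $s_V\sinh\{(k-|V|)(\log p)/n\}$, where $s_V$ is a ratio of residual standard deviations. This holds at every parameter value, up to sampling error and a factor $1\pm\epsilon$ in the price, and with no restriction on $(k\log p)/n$. In the same sense, we derive and attain the one-sided power envelope. For arbitrary designs with Gaussian errors, we give finite sample bounds that are asymptotically sharp in the worst case under these growth conditions. With finite-valued data, fixed $k$, and exponentially many independent controls, the reduction to unobserved confounding extends to non-linear models.

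**Keywords:** post double Lasso, omitted variable bias, honest confidence intervals, sensitivity analysis, Wyner's common information

**JEL codes:** C12, C21, C55

## 1 Introduction

Post double Lasso (Belloni et al., 2014) is a standard tool for inference with many control variables. Wüthrich and Zhu (2023) show that it can miss relevant controls in both selection steps, and that the resulting omitted variable bias (OVB) can be large relative to the standard error. They recommend a robustness check with a higher penalty and, when there are fewer controls than observations, OLS. Their findings raise a basic question. For a given data generating process, how much of the OVB is the fault of the Lasso, and how much must any method allow for? This paper gives an exact answer in a benchmark model with very many controls.

We study the model
$$Y_i=D_i\alpha^*+X_i\beta^*+\eta_i,\qquad D_i=X_i\gamma^*+v_i,\qquad i=1,\dots,n,\tag{1}$$
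with Gaussian errors. The set $K$ of controls that enter at least one equation has at most $k$ elements. For the main result, the $p$ controls are independent standard normal, $k=o(n)$, and $\log k=o(\log p)$.

Let $V\subseteq K$ maximize the mutual information between $X_{i,V}$ and $(Y_i,D_i)$, less a price of $(\log p)/n$ for each control in $V$. We call these controls *visible*. In the population regression of $Y_i$ on $D_i$ and $X_{i,V}$, let $\alpha_V$ be the coefficient on $D_i$. Let $s_V$ be the residual standard deviation of this regression divided by that of $D_i$ given $X_{i,V}$. We show that the data can locate $\alpha^*$ in the interval
$$\alpha_V\pm s_V\sinh\left(\frac{(k-|V|)\log p}{n}\right),\tag{2}$$
and no more precisely. Any honest confidence set that ignores the labels of the controls must cover each point of (2) at the nominal rate. An explicit honest interval extends beyond (2) only by sampling error. Both statements hold at every parameter value, up to a factor $1\pm\epsilon$ in the price. We also account for the sampling error exactly, which gives the one-sided power envelope (Proposition 2). One formula thus covers the classical case $k\log p=o(\sqrt n)$, the case in which the OVB dominates, and the case $(k\log p)/n\to\infty$.

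The reason is that a sparsity assumption amounts to a sensitivity assumption. The controls outside $V$ behave as if they were unobserved, and sparsity limits the information they carry. Suppose, for example, that no control matters and that $Y_i$ and $D_i$ have correlation $\rho$. When $k\log p$ is large relative to $\sqrt n$, the threshold for establishing a non-zero effect is
$$n\,\operatorname{artanh}|\rho|=k\log p.\tag{3}$$
Here $\operatorname{artanh}|\rho|$ is the common information of Wyner (1975): the least information that a confounder needs to explain the correlation away (Xu et al., 2016).

We obtain two further sets of results. First, on *every* design, with no eigenvalue condition, one estimator is within approximately $(\sigma_\eta/\sigma_v)\sinh\{k\log(p/k)/n\}$ of the OLS estimator that knows $K$. The bound has a finite sample form with explicit constants, and it is asymptotically minimax under the growth conditions above (Propositions 3 and 4). Second, Wüthrich and Zhu (2023) ask about under-selection in non-linear models. For finite-valued data, fixed $k$, and exponentially many independent controls, we characterize what can be learned about any continuous functional (Proposition 5).

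Earlier lower bounds for this problem give rates. Ren et al. (2015) and Cai and Guo (2017) find the order $n^{-1/2}+(k\log p)/n$ for well-conditioned designs with $k\log p\lesssim n$, and Xie and Huang (2026) treat general linear functionals. Law and Ritov (2020) remove design conditions when $k\log p=o(\sqrt n)$. Verzelen (2012) shows that prediction and testing risks grow exponentially in $k\log(p/k)/n$. Armstrong et al. (2020) construct bias-aware intervals under convex restrictions, and Chetverikov et al. (2026) reduce the bias of double Lasso by a further correction. None of these papers identifies the shortest interval under sparsity at a given parameter value.

Our lower bounds use the soft covering argument of Wyner (1975), Steinberg (1998), and Hayashi (2006). The closest results in regression are those of Reeves et al. (2019), who find the detection threshold for equal coefficients at large signal-to-noise ratios, and Scarlett and Cevher (2017), who characterize support recovery through the information in subsets of covariates. Jiang et al. (2023) and Breunig (2026) impose information constraints on unobserved confounders as assumptions. Here such a constraint, including its size, follows from sparsity.

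Under our growth conditions, the unavoidable OVB matters only when $p$ is much larger than $n$. This is the case in which OLS is unavailable. We make no claim of exact optimality when $k$ is of order $\sqrt p$ or larger.

## 2 Post-selection OLS and joint selection

### 2.1 OLS with a subset of the controls

Write $W=(Y,D)$. The reduced form of (1) is $W=X\Theta^*+E$, where $\Theta^*=(\beta^*+\alpha^*\gamma^*,\gamma^*)$ and $E=(\eta+\alpha^*v,v)$. The non-zero rows of $\Theta^*$ are those in $K$.

For a positive definite $2\times2$ matrix $\Omega$ and $a\in\mathbb R$, define
$$\alpha(\Omega)=\frac{\Omega_{12}}{\Omega_{22}},\qquad s(\Omega)=\frac{\sqrt{\det\Omega}}{\Omega_{22}},\qquad \zeta(\Omega,a)=\operatorname{arsinh}\frac{\alpha(\Omega)-a}{s(\Omega)}.$$
If $\Omega$ is the covariance matrix of $(Y_i,D_i)$, then $\tanh\zeta(\Omega,a)$ is the correlation between $Y_i-aD_i$ and $D_i$. Every positive definite $\Omega$ is the covariance matrix of $E_i$ in some model (1), and in that model $\alpha^*=\alpha(\Omega)$ and $\sigma_\eta/\sigma_v=s(\Omega)$.

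For a set $S$ of controls, let $M_S$ project onto the orthogonal complement of the columns of $X_S$. Put
$$\hat\Omega_S=W^TM_SW/n,\qquad \hat\ell(S)=\tfrac12\log\det\hat\Omega_S,$$
and write $\hat\alpha_S$, $\hat s_S$, $\hat\zeta_S(a)$ for the three functions evaluated at $\hat\Omega_S$. Then $\hat\alpha_S$ is the OLS estimator that controls for $X_S$.

For independent standard normal controls and $S\subseteq K$, define $\alpha_S$, $s_S$, $\zeta_S(a)$, and $\ell(S)$ in the same way from $\Omega_S=\operatorname{Var}(W_i\mid X_{i,S})$. The difference $\ell(S)-\ell(S\cup T)$ is the conditional mutual information $I(X_{i,T};W_i\mid X_{i,S})$. With $\lambda=(\log p)/n$ and $t>0$, let
$$V(t)\in\arg\min_{S\subseteq K}\{\ell(S)+t\lambda|S|\},\qquad J(t)=\alpha_{V(t)}\pm s_{V(t)}\sinh\{t\lambda(k-|V(t)|)\}.$$
The interval (2) is $J(1)$.

### 2.2 Joint selection

Our procedure selects controls for both equations at once, using a bivariate version of the criterion of Foster and George (1994). For a small $\xi>0$, let
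$$\hat S\in\arg\min_{|S|\le k}\{\hat\ell(S)+(1+\xi)\lambda|S|\}.\tag{4}$$
With $\tau\in(0,1/2)$ and $z_\tau=\Phi^{-1}(1-\tau)$, the confidence bounds are
$$[\hat L_\tau,\hat U_\tau]=\hat\alpha_{\hat S}\pm\hat s_{\hat S}\sinh\left\{\frac{z_\tau}{\sqrt n}+(1+5\xi)\lambda(k-|\hat S|)\right\}.\tag{5}$$

We also consider a *stepwise* version, in the spirit of Zhang (2011). Start from $S=\emptyset$ and repeat the following.

1. If dropping some control raises $\hat\ell$ by less than $(1+2\xi)\lambda$, drop it.
2. Otherwise, if $|S|\le k$ and adding some control lowers $\hat\ell$ by more than $(1+3\xi)\lambda$, add it.
3. Otherwise, stop and set $\hat S=S$.

## 3 Numerical example

We evaluate (2) for the coefficient pattern used by Wüthrich and Zhu (2023). Let $\alpha^*=0$, let all variances be one, and let $\beta_j^*=\gamma_j^*=\sqrt{B/k}$ for $j\le k$. Then $\ell(S)=\frac12\log\{1+2B(1-|S|/k)\}$ is concave in $|S|$. Hence no control is visible if $\frac12\log(1+2B)<k\lambda$, and all are visible if the inequality is reversed.

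Suppose that $k\lambda=0.1$, $n\to\infty$, and $\log k=o(\log p)$, and give the Lasso the penalty $1.1\sqrt{2\lambda}$. In each row of the table, both Lasso steps select nothing with probability tending to one (Appendix A.7). The entries are calculated limits.

| $B$ | Limit of post double Lasso | $V(1)$ | $J(1)$ |
|---|---|---|---|
| 0 | 0 | $\emptyset$ | $[-0.100,\ 0.100]$ |
| 0.05 | 0.048 | $\emptyset$ | $[-0.052,\ 0.148]$ |
| 0.10 | 0.091 | $\emptyset$ | $[-0.009,\ 0.191]$ |
| 0.15 | 0.130 | $K$ | $\{0\}$ |

In the second and third rows, any honest method must allow for the OVB. In the last row the bias is largest, but it is entirely avoidable.

## 4 Theoretical analysis

We first show that the invisible controls act as unobserved confounders. We then derive matching bounds at each parameter value and in the worst case. All proofs are in the appendix.

We write $|S|$ for cardinality, $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $\preceq$ for the positive semidefinite order. A confidence set is *honest* if its coverage is at least $1-\tau-o(1)$ uniformly over the parameter space. It is *invariant* if it does not change when the columns of $X$ are permuted.

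**Assumption 1.** (i) $X$, $\eta\sim\mathcal N(0,\sigma_\eta^2I_n)$, and $v\sim\mathcal N(0,\sigma_v^2I_n)$ are independent. (ii) $|K|\le k$ for a known $k$ with $1\le k\le p$. The coefficients and the positive variances are otherwise unrestricted.

**Assumption 2.** The entries of $X$ are independent $\mathcal N(0,1)$ variables.

### 4.1 Necessary results on the inclusion of controls by any method

**Proposition 1 (Invisible controls).** *Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1)$, and put $V=V(1-\epsilon)$. Let $\mathbb Q$ be the law of the data when the rows of $\Theta^*$ outside $V$ are set to zero and the error covariance is replaced by $\Omega_V$. For every event $\mathcal A$ that is unchanged by permutations of the columns outside $V$,*
$$|\mathbb P(\mathcal A)-\mathbb Q(\mathcal A)|^2\le\epsilon^{-1}\left\{\exp\left(2k^2p^{-\epsilon^2/4}\right)-1\right\}.$$

Under $\mathbb Q$, the treatment effect is $\alpha_V$ and no control outside $V$ matters. Suppose that the bound is small. A selection rule that treats the columns symmetrically and avoids irrelevant controls must then omit all of $K\setminus V$ with high probability. This is a counterpart, for all such rules, of the necessary condition for the Lasso in Wüthrich and Zhu (2023, Lemma 1).

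The next lemma converts omitted information into bias.

**Lemma 1 (Information and OVB).** *If $\Omega'\succeq\Omega\succ0$, then for every $a$,*
$$|\zeta(\Omega',a)-\zeta(\Omega,a)|\le\tfrac12\log\det\Omega'-\tfrac12\log\det\Omega.$$

Cinelli and Hazlett (2020) bound the OVB in terms of two partial $R^2$ values. Lemma 1 uses a single quantity that adds up along nested sets of controls. Its special case $\zeta(\Omega,a)=0$ is the lower bound on Gaussian common information (Xu et al., 2016). Since $\ell(V(t))-\ell(K)\le t\lambda(k-|V(t)|)$, the lemma gives $\alpha^*\in J(t)$ for all $t$.

### 4.2 Lower and upper bounds at every parameter value

**Assumption 3.** $n,p\to\infty$, $k=o(n)$, and $\epsilon\in(0,1)$ is fixed. For a sufficiently small universal constant $c_0>0$,
$$\left(\frac{\log 2k}{\log p}+\frac kn\right)^{1/4}\le\xi\le c_0\epsilon^2.$$

If $\log k=o(\log p)$, a single sequence $\xi\to0$ works for every $\epsilon$. For a given $\epsilon$, the assumption also allows $k$ to be a small power of $p$.

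Define
$$m_t(a)=\sqrt n\,\{\zeta_{V(t)}(a)-t\lambda(k-|V(t)|)\}.$$
This measures, in units of sampling error, how far $a$ lies below $J(t)$.

**Proposition 2 (Power envelope and shortest interval).** *Let Assumptions 1–3 hold. The following statements hold uniformly over all parameter values and all indicated $a$.*

*(i) Every honest invariant confidence set $\mathcal C$ satisfies, for $a\le\alpha_{V(1-\epsilon)}$,*
$$\mathbb P(a\notin\mathcal C)\le\Phi\big((m_{1-\epsilon}(a)\vee0)-z_\tau\big)+o(1).$$

*(ii) The set $[\hat L_\tau,\infty)$ defined by (4)–(5) is honest, and for every $a$,*
$$\mathbb P(a<\hat L_\tau)\ge\Phi\big(m_{1+\epsilon}(a)-z_\tau\big)-o(1).$$

*(iii) If also $k\lambda\le\xi^4$, then (ii) holds for the stepwise version. With probability tending to one, it stops after $O(\xi^{-1}\{k+I(X_i;W_i)/\lambda\})$ moves.*

Replacing $Y$ by $-Y$ gives the corresponding statements for upper bounds. Hence every honest invariant interval contains all of $J(1-\epsilon)$ with probability at least $1-2\tau-o(1)$. In the other direction, $[\hat L_{\tau/2},\hat U_{\tau/2}]$ is honest and, with $V=V(1+\epsilon)$, is contained in
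$$\alpha_V\pm s_V\sinh\{(1+\epsilon)\lambda(k-|V|)+O_p(n^{-1/2})\}.$$

**Remark 1.** The interval $J(t)$ can jump when a group of controls becomes visible, as in Section 3. At parameter values for which a jump occurs at $t=1$, the two bounds do not meet. Invariance excludes procedures built around a correct guess of $K$. It is not needed in (i) when $V(1-\epsilon)=K$.

### 4.3 The worst-case OVB on arbitrary designs

We now drop Assumption 2. For $|S|\le k$, define
$$\hat\Delta(S)=\max_{|T|\le k}\{\hat\ell(S)-\hat\ell(S\cup T)\},\qquad \Delta=\frac{\left(\sqrt{\log\{\binom pk/\tau\}}+\sqrt k\right)^2}{n-2k-1}.$$
Call $S$ *adequate* if $\hat\Delta(S)\le\Delta$. Like the extreme bounds analysis of Leamer (1983), our estimator considers many specifications at once.

**Proposition 3 (Finite sample bounds).** *Let Assumption 1 hold, let $X$ be any fixed matrix, and let $n\ge2k+2$.*

*(i) The intervals $\hat\alpha_S\pm\hat s_S\sinh\Delta$, over all adequate $S$, have a common point. Let $\check\alpha$ be the midpoint of their intersection, or zero if no set is adequate. With probability at least $1-\tau$,*
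$$|\check\alpha-\hat\alpha_K|\le\hat s_K\sinh\Delta.$$

*(ii) Let $\bar\lambda=(\sqrt{\log(2p/\tau)}+1)^2/(n-2k-1)$. Let $r_n=\operatorname{arsinh}(t_\nu/\sqrt\nu)$, where $t_\nu$ is the $1-\tau/2$ Student quantile with $\nu=n-k-1$ degrees of freedom. With probability at least $1-2\tau$, simultaneously for all $|S|\le k$,*
$$|\hat\alpha_S-\alpha^*|\le\hat s_S\sinh\{r_n+\hat\Delta(S)+\bar\lambda|S|\}.$$

Part (ii) applies to post double Lasso whenever it selects at most $k$ controls. The next result shows that part (i) is sharp.

**Proposition 4 (Minimax OVB).** *Let Assumption 1 hold and put $\delta=k\log(p/k)/n$. Suppose that $k=o(n)$, $p/k\to\infty$, and $\sqrt n\,\delta\to\infty$. Fix $\epsilon\in(0,1)$.*

*(i) With $\tau=1/\log(p/k)$, uniformly over all designs and parameter values,*
$$\mathbb P\left(|\check\alpha-\alpha^*|>\frac{\sigma_\eta}{\sigma_v}\sinh\{(1+\epsilon)\delta\}\right)\to0.$$

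*(ii) Let Assumption 2 hold, and suppose that $\log k=o(\log p)$ or $k\log(p/k^2)\ge3n$. Every estimator $\tilde\alpha$, even one that knows $\sigma_\eta$ and $\sigma_v$, satisfies*
$$\sup_{\alpha^*,\beta^*,\gamma^*}\mathbb P\left(|\tilde\alpha-\alpha^*|\ge\frac{\sigma_\eta}{\sigma_v}\sinh\{(1-\epsilon)\delta\}\right)\ge\frac12-o(1).$$

For certain coefficient configurations with $(k\log p)/n\to\infty$, Wüthrich and Zhu (2023) bound the OVB by a multiple of $(\sigma_\eta/\sigma_v)\vee|\alpha^*|$. Under the conditions of part (ii), with $\delta\to\infty$, no estimator has an error that is uniformly bounded by a multiple of $\sigma_\eta/\sigma_v$ alone.

### 4.4 Key takeaways

Under Assumptions 1–3, our results separate three situations.

**Regime (i) (unavoidable OVB).** Suppose that $(k-|V(1-\epsilon)|)\log p$ is large relative to $\sqrt n$. Then honest invariant intervals must be much longer than the usual OLS interval that controls for the visible variables. This remains true when nothing is in fact omitted, because the data cannot show that nothing is omitted.

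**Regime (ii) (avoidable OVB).** The Lasso can omit visible controls. Consider the design of Section 3 with $\log k=o(\log p)$, $k\lambda\to0$, and $\sqrt n\,k\lambda\to\infty$. With penalty $c\sqrt{2\lambda}$ and $c>1$, the bias of post double Lasso can be arbitrarily close to $2c^2k\lambda$ in ratio (Appendix A.7). This is more than twice the minimax value. It occurs at parameter values for which (5) has length $O_p(n^{-1/2})$.

**Regime (iii) (negligible OVB).** If $(k-|V(1+\epsilon)|)\log p=o(\sqrt n)$, Lemma 1 gives $m_{1+\epsilon}(a)=\sqrt n\,\zeta_K(a)+o(1)$. Our procedure then has the power of OLS with $K$ known. The usual sparsity condition is needed only for the controls that may remain unseen.

### 4.5 Additional results for non-linear models

**Assumption 4.** The observations $(W_i,X_i)$ are i.i.d., $W_i$ takes values in a fixed finite set, and the controls are i.i.d. with a fixed, known, finitely supported law $\mu$. The law of $W_i$ given $X_i$ is $g(\cdot\mid X_{ij_1},\dots,X_{ij_k})$, where the distinct indices and $g\in\mathcal G$ are unknown. The class $\mathcal G$ is compact, the target $\psi:\mathcal G\to\mathbb R$ is continuous, and both are unchanged by reordering the $k$ arguments. Finally, $k$ is fixed and $(\log p)/n\to r\in(0,\infty)$.

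We suppress the index $i$ and label the arguments of $g$ by $1,\dots,k$. Consider a $g$ for which a unique set $V$ maximizes $I_g(X_S;W)-r|S|$. Let $\Psi(t)$ be the set of values $\psi(g')$ over all $g'\in\mathcal G$ that give $(W,X_V)$ the same law as $g$ does and satisfy
$$I_{g'}(X_T;W\mid X_V)\le t|T|\quad\text{for all }T\subseteq\{1,\dots,k\}\setminus V.$$
This is the identified set of a sensitivity analysis with $k-|V|$ unobserved confounders.

**Proposition 5 (Non-linear models).** *Let Assumption 4 hold.*

*(i) At every such $g$, every honest invariant confidence set contains each point of $\bigcup_{t<r}\Psi(t)$ with probability at least $1-\tau-o(1)$.*

*(ii) There is a confidence set $\hat{\mathcal C}$ whose coverage tends to one uniformly and for which $\sup_{a\in\hat{\mathcal C}}\operatorname{dist}(a,\Psi(r))\to0$ in probability at every such $g$.*

*(iii) Let $k=1$ and let $\mathcal G$ be unrestricted. Suppose that $W=(Y,D)$ is in fact independent of $X$. Let $\mathsf C$ be Wyner's common information: the infimum of $I(U;W)$ over finite-valued $U$ with $Y\perp D\mid U$. If $r<\mathsf C$, some test of $Y\perp D\mid X$ has size tending to zero and power tending to one. If $r>\mathsf C$, there is a law $\mu$ for which the power of every test is at most its size plus $o(1)$.*

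**Remark 2.** Consider the average treatment effect of a binary $D$, with $\mathcal G$ the class of all kernels whose propensity score lies in $[c,1-c]$ for a fixed $c>0$. Mixing $g'$ with the kernel of $W$ given $X_V$ keeps it in $\mathcal G$ and makes all information constraints strict, by convexity. Hence $\Psi(r)$ is the closure of $\bigcup_{t<r}\Psi(t)$, and parts (i) and (ii) match.

## 5 Recommendations for empirical practice

First, stability of the estimate under a higher penalty does not rule out OVB. Every row of the table in Section 3 passes this check. By Proposition 1, no invariant diagnostic can flag the second and third rows without also flagging the first.

Second, when the benchmark model is plausible, researchers can report the sparsity level at which their finding disappears. Ignoring $\xi$, the interval (5) excludes zero for all $k$ below
$$|\hat S|+\frac{n|\hat\zeta_{\hat S}(0)|-z_\tau\sqrt n}{\log p},$$
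holding $\hat S$ fixed. For a small partial correlation, $\sqrt n\,\hat\zeta_{\hat S}(0)$ is close to the usual $t$-statistic.

Third, with strongly dependent controls and Gaussian errors, Proposition 3(ii) gives a valid, though possibly conservative, interval. Computing it requires a subset search or an upper bound on $\hat\Delta(S)$.

## 6 Conclusion

In a Gaussian benchmark with very many controls, sparsity has the same consequences as unobserved confounding with an information budget of $(\log p)/n$ per unseen control. This determines the shortest honest interval at each parameter value, and it separates the bias due to the Lasso from the bias that every method faces. Open questions include the analogue of Proposition 2 for correlated controls or larger $k$, and whether its envelope can be attained in polynomial time when $k\log p$ is comparable to $n$.

## Appendix A: Proofs for the main results

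Below, $C$ is a universal constant whose value may change between occurrences.

### A.1 Preliminary

Suppose that the controls are i.i.d. and that the conditional density of $W_i$ depends only on $X_{i,V\cup H}$, where $V$ and $H$ are disjoint and $|V|+|H|\le k$. For $T\subseteq H$, let $g_T$ be the density of $W_i$ given $X_{i,V\cup T}$, and put
$$L_T=\prod_{i=1}^n\frac{g_T(W_i\mid X_{i,V\cup T})}{g_\emptyset(W_i\mid X_{i,V})}.$$
Let $N=\lfloor p/k\rfloor\ge p/(2k)$, and fix $|H|$ disjoint blocks of $N$ indices outside $V$, one for each member of $H$. A *placement* $\phi$ moves each control in $H$ to a position in its block. Let $\bar{\mathbb P}$ be the average of the resulting laws $\mathbb P_\phi$, and let $\mathbb Q$ be the law with conditional density $g_\emptyset$.

**Lemma A.1 (Soft covering).**
$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb Q)\le\sum_{\emptyset\ne T\subseteq H}\ \inf_{0<q\le1}q^{-1}N^{-q|T|}\,\mathbb E L_T^q.$$

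*Proof.* The divergence is the average over $\phi$ of $\mathbb E_\phi\log\bar L$, where $\bar L$ is the average over $\phi'$ of $d\mathbb P_{\phi'}/d\mathbb Q$. Under $\mathbb P_\phi$, condition on $W$, $X_V$, and the columns used by $\phi$. The other columns keep their original law. If $\phi'$ agrees with $\phi$ exactly on $T$, the conditional mean of $d\mathbb P_{\phi'}/d\mathbb Q$ is therefore $L_T$, evaluated at the placement $\phi$. Such $\phi'$ make up a fraction at most $N^{-|T|}$ of all placements. By Jensen's inequality,
$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb Q)\le\mathbb E\log\Big(1+\sum_{T\ne\emptyset}N^{-|T|}L_T\Big).$$
Now use $\log(1+\sum x_T)\le\sum\log(1+x_T)$ and $\log(1+x)\le x^q/q$. ∎

*The Gaussian case.* Put $I_T=\ell(V)-\ell(V\cup T)$. Let $\rho_1,\rho_2$ be the canonical correlations between $X_{i,T}$ and $W_i-X_{i,V}\Theta_V^*$, with $\rho_2=0$ if $|T|=1$. Then $I_T=-\frac12\sum_l\log(1-\rho_l^2)$.

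A standardized canonical pair $(x,w)$ contributes $-\frac12\log(1-\rho^2)+(w^2-u^2)/2$ to $\log L_T$, where $u=(w-\rho x)/\sqrt{1-\rho^2}$. The variables $w+u$ and $w-u$ are independent, and the product of their variances is $4\rho^2$. Hence
$$\mathbb Ee^{q(w^2-u^2)/2}=(1-q^2\rho^2)^{-1/2}\le(1-\rho^2)^{-q^2/2},$$
which gives
$$\mathbb EL_T^q\le\exp\{q(1+q)nI_T\}.\tag{A.1}$$
If $I_T\le(1-\epsilon)\lambda|T|$ for all $T\subseteq H$, take $q=\epsilon/2$. The term for $T$ in Lemma A.1 is then at most $(2/\epsilon)(2kp^{-\epsilon^2/4})^{|T|}$. Summing over $T$,
$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb Q)\le(2/\epsilon)\{\exp(2k^2p^{-\epsilon^2/4})-1\}.\tag{A.2}$$

*Equal coefficients.* Suppose that $\Omega'=\Omega+uu^T$ with $u\in\mathbb R^2$, and put $\kappa=\frac12\log(\det\Omega'/\det\Omega)$. Take the error covariance to be $\Omega$, and give each of $h$ controls in $H$ the coefficient row $u^T/\sqrt h$. Then $\mathbb Q$ has error covariance $\Omega'$. The determinant formula for a rank-one update and convexity in $|T|$ give
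$$I_T=-\tfrac12\log\left\{1-\frac{|T|}h\left(1-e^{-2\kappa}\right)\right\}\le\frac{|T|}h\,\kappa.\tag{A.3}$$

**Lemma A.2 (Sampling distributions).** *Suppose that, given $X_{S\cup T}$, the rows of $W-X_S\Theta$ are i.i.d. $\mathcal N(0,\Omega)$ for some $\Theta$ and $\Omega\succ0$. Let $n\ge|S\cup T|+2$.*

*(a) For $x>0$, with probability at least $1-e^{-x}$,*
$$\hat\ell(S)-\hat\ell(S\cup T)\le\frac{(\sqrt x+\sqrt{|T|})^2}{n-|S\cup T|-1}.$$

*(b) Let $\nu=n-\operatorname{rank}X_S$. There are independent $Z\sim\mathcal N(0,1)$, $\chi_\nu$, and $\chi_{\nu-1}$ such that*
$$\hat\alpha_S=\alpha(\Omega)+s(\Omega)Z/\chi_\nu,\qquad\hat s_S=s(\Omega)\chi_{\nu-1}/\chi_\nu.$$
*If $|S|=o(n)$, then $\sqrt n\{\hat\zeta_S(a)-\zeta(\Omega,a)\}$ converges in distribution to $\mathcal N(0,1)$, uniformly in $\Omega$ and $a$.*

*Proof.* (a) Let $\nu'=n-\operatorname{rank}X_{S\cup T}$, and let $m\le|T|$ be the increase in rank. The case $m=0$ is trivial. Otherwise, $\exp\{\hat\ell(S\cup T)-\hat\ell(S)\}$ is the square root of a bivariate Wilks statistic and has the $\mathrm{Beta}(\nu'-1,m)$ law (Anderson, 2003, Section 8.4). Its negative logarithm is a sum of independent exponential variables with rates $\nu'-1,\dots,\nu'+m-2$. It is thus stochastically at most $\chi^2_{2m}/\{2(\nu'-1)\}$. Finally, $\mathbb P(\chi^2_{2m}/2\ge m+\sqrt{2mx}+x)\le e^{-x}$ (Laurent and Massart, 2000).

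(b) The representation follows by regressing $M_SY$ on $M_SD$ and conditioning on $M_SD$. With $\zeta=\zeta(\Omega,a)$, it yields
$$\frac{\sinh\hat\zeta_S(a)-\sinh\zeta}{\cosh\zeta}=\frac{(\chi_\nu-\chi_{\nu-1})\tanh\zeta+Z\operatorname{sech}\zeta}{\chi_{\nu-1}}.$$
The numerator on the right is asymptotically $\mathcal N(0,1)$ uniformly in $\zeta$, and $\chi_{\nu-1}/\sqrt n\to1$ in probability. As a function of $y=\hat\zeta_S(a)-\zeta$, the left side is increasing and equals $\sinh y+(\cosh y-1)\tanh\zeta$. This is $y+O(y^2)$ near zero, uniformly in $\zeta$. ∎

We also use the following fact (Vershynin, 2012, Corollary 5.35). For $m\le\nu$, with probability at least $1-2e^{-x^2/2}$, the singular values of a $\nu\times m$ standard Gaussian matrix lie in
$$\sqrt\nu\pm(\sqrt m+x).\tag{A.4}$$

### A.2 Lemma 1 and Proposition 1

For Lemma 1, replace $Y$ by $Y-aD$, so that $a=0$. Put $\Gamma=\Omega'-\Omega\succeq0$, and differentiate $\zeta$ and $\ell=\frac12\log\det$ along the segment from $\Omega$ to $\Omega'$. Both derivatives are unchanged by rescaling the coordinates. We may therefore assume that the current matrix has unit diagonal and off-diagonal entry $\rho$. With $\bar\Gamma=(\Gamma_{11}+\Gamma_{22})/2\ge|\Gamma_{12}|$,
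$$\dot\zeta=\frac{\Gamma_{12}-\rho\bar\Gamma}{1-\rho^2},\qquad\dot\ell=\frac{\bar\Gamma-\rho\Gamma_{12}}{1-\rho^2},\qquad\dot\ell\mp\dot\zeta=\frac{(1\pm\rho)(\bar\Gamma\mp\Gamma_{12})}{1-\rho^2}\ge0.$$
Integrating proves the lemma.

For Proposition 1, take $H=K\setminus V$. The definition of $V$ gives $I_T\le(1-\epsilon)\lambda|T|$ for all $T\subseteq H$. The columns are exchangeable, so $\mathbb P(\mathcal A)=\bar{\mathbb P}(\mathcal A)$. Apply (A.2) and Pinsker's inequality. ∎

### A.3 Proposition 2

#### Part (i)

Take any sequence of parameter values and points $a$. Put $V=V(1-\epsilon)$, $h=k-|V|$, $\zeta=\zeta_V(a)\ge0$, and $\zeta'=\zeta\wedge(1-\epsilon)\lambda h$. Passing to a subsequence, assume that
$$\sqrt n(\zeta-\zeta')=m_{1-\epsilon}(a)\vee0\to m.$$
There is nothing to prove if $m=\infty$.

Use the coordinates $(Y-aD,D)$, rescaled so that $\Omega_V$ becomes
$$\Sigma(\zeta)=\begin{pmatrix}\cosh\zeta&\sinh\zeta\\ \sinh\zeta&\cosh\zeta\end{pmatrix}.$$
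Let $\mathbb Q$ be as in Proposition 1. Let $\mathbb Q'$ have the same coefficients as $\mathbb Q$ and error covariance $\Sigma(\zeta')$.

We have $\Sigma(\zeta')=e^{-\zeta'}I_2+uu^T$ with $u=\sqrt{\sinh\zeta'}\,(1,1)^T$. Add $h$ controls with equal coefficients as in (A.3), with error covariance $e^{-\zeta'}I_2$. If $\zeta'=0$, none are needed. This model has at most $k$ relevant controls. Its treatment effect is $a$, because the errors in $Y-aD$ and $D$ are uncorrelated. Since $\kappa=\zeta'\le(1-\epsilon)\lambda h$, (A.2) and (A.3) show that its average over placements is within $o(1)$ of $\mathbb Q'$ in total variation. Honesty therefore gives $\mathbb Q'(a\notin\mathcal C)\le\tau+o(1)$.

The matrices $\Sigma(\zeta)$ have fixed eigenvectors and eigenvalues $e^{\pm\zeta}$. With $y=\zeta-\zeta'$, under $\mathbb Q'$,
$$\log\frac{d\mathbb Q}{d\mathbb Q'}=\frac12\sum_{i=1}^n\{(1-e^{-y})Z_{i1}^2+(1-e^y)Z_{i2}^2\}$$
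for independent standard normal $Z_{il}$. This converges in distribution to $\mathcal N(-m^2/2,m^2)$. By the Neyman–Pearson lemma, $\mathbb Q(a\notin\mathcal C)\le\Phi(m-z_\tau)+o(1)$. Proposition 1 transfers the bound to $\mathbb P$. ∎

#### Part (ii)

We use only $|\hat S|\le k+1$ and the following two properties, both immediate from (4):
$$\hat\ell(A)-\hat\ell(\hat S)\ge(1+\xi)\lambda|\hat S\setminus A|\quad\text{for }A\subseteq\hat S,\tag{A.5}$$
$$\hat\ell(\hat S)-\hat\ell(A)\le(1+4\xi)\lambda|A\setminus\hat S|\quad\text{for }|A|\le k.\tag{A.6}$$
For $A\subseteq K$, write $G(A)=\ell(A)-\ell(K)$ and $\hat G(A)=\hat\ell(A)-\hat\ell(K)$. The failure probabilities in Steps 1 and 2 tend to zero uniformly over the parameter space.

**Step 1: Irrelevant controls.** We claim that, with probability tending to one,
$$\hat\ell(A)-\hat\ell(A\cup F)\le(1+\xi/2)\lambda|F|+2\xi^3\lambda|K\setminus A|\tag{A.7}$$
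for all $A\subseteq K$ and $F\subseteq K^c$ with $|F|\le k+1$.

Let $f=|F|\ge1$, $d=|K\setminus A|$, and $w=\xi^3\log p$. Assumption 3 gives $w\ge2\log2k$ and $w\to\infty$. Apply Lemma A.2(a) with $\Omega=\Omega_A$ and $x=f\log p+(f+d)w$. The total failure probability is at most
$$\sum_{d\ge0}(ke^{-w})^d\sum_{f\ge1}e^{-fw}\to0.$$
The bound (A.7) then follows from $(\sqrt x+\sqrt f)^2\le(1+\xi^2)x+(1+\xi^{-2})f$, together with $\xi^{-2}\le C\xi^2\log p$ and $k/n\le\xi^4$.

**Step 2: Relevant controls.** We claim that, with probability tending to one,
$$|\hat G(A)-G(A)|\le C\xi\{G(A)+\lambda|K\setminus A|\}\quad\text{for all }A\subseteq K.\tag{A.8}$$
Both $G$ and $\hat G$ are unchanged by invertible linear transformations of $W_i$, so assume $\Omega_K=I_2$. Let $d=|K\setminus A|\ge1$ and $\Gamma=\Theta_{K\setminus A}^{*T}\Theta^*_{K\setminus A}$. Then $\hat\Omega_A=\hat\Omega_K+\hat\Gamma$, where
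$$\hat\Gamma=\frac{(U_1+U_2)^T(U_1+U_2)}n,\qquad U_1=M_AX_{K\setminus A}\Theta^*_{K\setminus A},\qquad U_2=(M_A-M_K)E.$$
Here $U_1^TU_1$ is Wishart with scale $\Gamma$ and $n-|A|$ degrees of freedom, and $\operatorname{tr}(U_2^TU_2)\sim\chi^2_{2d}$. With probability tending to one, for all $A$,
$$\|\hat\Omega_K-I_2\|\le\xi,\qquad(1-\xi)\Gamma\preceq\frac{U_1^TU_1}n\preceq(1+\xi)\Gamma,\qquad\frac{\operatorname{tr}(U_2^TU_2)}n\le\xi^2\lambda d.$$
Indeed, (A.4) with $x=\xi\sqrt n/4$ bounds the failure probability of the first two statements by $2^{k+1}e^{-n\xi^2/32}$. A Chernoff bound gives $\sum_{d\ge1}(2kp^{-\xi^2/4})^d$ for the third. Both tend to zero by Assumption 3.

Young's inequality now gives
$$\hat\Gamma\preceq(1+\xi)^2\Gamma+2\xi\lambda dI_2,\qquad(1-\xi)\Gamma\preceq(1+\xi)\hat\Gamma+2\xi\lambda dI_2.$$
The function $\Lambda(\Gamma)=\frac12\log\det(I_2+\Gamma)$ is increasing, and $\Lambda(c\Gamma+xI_2)\le c\Lambda(\Gamma)+x$ for $c\ge1$ and $x\ge0$. Moreover, $G(A)=\Lambda(\Gamma)$, and $\hat G(A)$ lies between $\Lambda(\hat\Gamma)/(1+\xi)$ and $\Lambda(\hat\Gamma)/(1-\xi)$. This proves (A.8).

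**Step 3: Coverage.** Work on the event that (A.7) and (A.8) hold. Put $A=\hat S\cap K$, $f=|\hat S\setminus K|$, $d=|K\setminus A|$, and $e_0=\hat\ell(A)-\hat\ell(\hat S)$. By (A.5) and (A.7),
$$(1+\xi)\lambda f\le e_0\le(1+\xi/2)\lambda f+2\xi^3\lambda d.$$
Since $|\hat S|=|K|-d+f$, it follows that
$$f\le4\xi^2d,\qquad e_0\le5\xi^2\lambda d,\qquad(1-4\xi^2)d\le k-|\hat S|.\tag{A.9}$$
By (A.6), $\hat G(A)\le e_0+(1+4\xi)\lambda d$. Apply Lemma 1 to the nested pairs $(A,\hat S)$ and $(A,K)$. For every $a$,
$$|\hat\zeta_{\hat S}(a)-\hat\zeta_K(a)|\le e_0+\hat G(A)\le(1+5\xi)\lambda(k-|\hat S|).$$
Now $a<\hat L_\tau$ is equivalent to
$$\hat\zeta_{\hat S}(a)-(1+5\xi)\lambda(k-|\hat S|)>z_\tau/\sqrt n.\tag{A.10}$$
Thus $\alpha^*<\hat L_\tau$ implies $\sqrt n\,\hat\zeta_K(\alpha^*)>z_\tau$. By Lemma A.2(b), the latter event has probability $\tau+o(1)$.

**Step 4: Few visible controls are missed.** By independence of the controls, $I(X_{i,T};W_i\mid X_{i,S})=I(X_{i,T};W_i,X_{i,S})$ for disjoint $S$ and $T$. This is increasing in $S$. Together with the definition of $V(t)$, it gives, for every $S\subseteq K$,
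$$\ell(S)-\ell(S\cup V(t))\ge\ell(S\cap V(t))-\ell(V(t))\ge t\lambda|V(t)\setminus S|.\tag{A.11}$$

Set $t=1+\epsilon/2$, $V=V(t)$, $h=k-|V|$, $A^+=A\cup V$, $b=|A\setminus V|$, and $c=|V\setminus A|$. Then $b\le h$ and $d\le h+c$. We have $\hat G(A)\le2\lambda d$ by Step 3, and $G(A^+)\le G(V)\le t\lambda h$. So (A.8) bounds $|\hat G-G|$ by $C\xi\lambda(h+c)$ at each of $A$, $A^+$, and $V$.

By (A.6) and (A.9),
$$\hat G(A)-\hat G(A^+)\le e_0+(1+4\xi)\lambda c\le\lambda c+C\xi\lambda(h+c).\tag{A.12}$$
On the other hand, (A.11) gives $G(A)-G(A^+)\ge t\lambda c$. Hence $\epsilon c/2\le C\xi(h+c)$, and so $c\le C\xi h/\epsilon$.

**Step 5: Power.** The definition of $V$ gives $G(V)-G(A^+)\le t\lambda b$. Apply Lemma 1 along the chain $\hat S$, $A$, $A^+$, $V$. By Step 4,
$$|\hat\zeta_{\hat S}(a)-\hat\zeta_V(a)|\le e_0+\{\hat G(A)-\hat G(A^+)\}+\{\hat G(V)-\hat G(A^+)\}\le t\lambda b+C\xi\lambda h/\epsilon.$$
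Also $k-|\hat S|\le h-b+c$ and $1+5\xi\le t$. Since $\xi\le c_0\epsilon^2$, the left side of (A.10) is at least
$$\hat\zeta_V(a)-(t+C\xi/\epsilon)\lambda h\ge\hat\zeta_V(a)-(1+\epsilon)\lambda h.$$

Finally, let $V'=V(1+\epsilon)$. By (A.11) and the definition of $V$,
$$(1+\epsilon)\lambda|V'\setminus V|\le\ell(V)-\ell(V\cup V')\le t\lambda|V'\setminus V|,$$
so $V'\subseteq V$. Lemma 1 and the definition of $V'$ give $\zeta_V(a)\ge\zeta_{V'}(a)-(1+\epsilon)\lambda(|V|-|V'|)$. Therefore $\sqrt n\{\zeta_V(a)-(1+\epsilon)\lambda h\}\ge m_{1+\epsilon}(a)$, and (A.10) holds whenever
$$\sqrt n\{\hat\zeta_V(a)-\zeta_V(a)\}>z_\tau-m_{1+\epsilon}(a).$$
Lemma A.2(b), with $S=V$ and $\Omega=\Omega_V$, completes the proof. ∎

#### Part (iii)

Each move lowers $\hat\ell(S)+(1+5\xi/2)\lambda|S|$ by at least $\xi\lambda/2$, so the algorithm stops. By (A.7) with $A=K$, this criterion is never below $\hat\ell(K)$. The number of moves is thus at most $2\hat G(\emptyset)/(\xi\lambda)$, and (A.8) gives the stated bound.

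It remains to verify (A.5) and (A.6). Apply (A.4) with $x=3\sqrt{k\log p}$ and a union bound. With probability tending to one, every matrix $X_S^TX_S/n$ with $|S|\le2k+1$ has eigenvalues in $1\pm C\xi^2$. The same then holds for their Schur complements.

Let $R$ be the matrix of OLS coefficients of $W$ on $X_{\hat S}$, multiplied on the right by $\hat\Omega_{\hat S}^{-1/2}$. For $T\subseteq\hat S$,
$$\hat\ell(\hat S\setminus T)-\hat\ell(\hat S)=\tfrac12\log\det\left\{I_2+R_T^T\,\frac{X_T^TM_{\hat S\setminus T}X_T}n\,R_T\right\}.$$
No single control can be dropped, so each row of $R$ has squared norm at least $2(1-C\xi^2)(1+2\xi)\lambda$. For $P\succeq0$ we have $\det(I_2+P)\ge1+\operatorname{tr}P$. Together with $\lambda|T|\le2\xi^4$, this gives (A.5).

The bounds (A.9) use only (A.5) and (A.7), so $|\hat S|\le k$. The size limit therefore does not bind, and no single addition lowers $\hat\ell$ by more than $(1+3\xi)\lambda$. Put $\tilde R=n^{-1}X^TM_{\hat S}W\hat\Omega_{\hat S}^{-1/2}$. For $T$ disjoint from $\hat S$ with $|T|\le k$,
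$$\hat\ell(\hat S)-\hat\ell(\hat S\cup T)=-\tfrac12\log\det(I_2-P),\qquad P=\tilde R_T^T\left(\frac{X_T^TM_{\hat S}X_T}n\right)^{-1}\tilde R_T.$$
The case $|T|=1$ bounds the squared norm of each row of $\tilde R$ by $2(1+C\xi^2)(1+3\xi)\lambda$. Hence $\operatorname{tr}P\le2(1+C\xi^2)(1+3\xi)\lambda|T|\le C\xi^4$. Since $\det(I_2-P)\ge1-\operatorname{tr}P$, the decrease in $\hat\ell$ is at most $(1+4\xi)\lambda|T|$. Taking $T=A\setminus\hat S$ and using $\hat\ell(A)\ge\hat\ell(\hat S\cup A)$ proves (A.6). ∎

### A.4 Proposition 3

(i) Let $S$ and $S'$ be adequate, and put $a=\hat\alpha_{S\cup S'}$. Then $\hat\zeta_{S\cup S'}(a)=0$, so Lemma 1 gives $|\hat\zeta_S(a)|\le\Delta$ and $|\hat\zeta_{S'}(a)|\le\Delta$. Thus $a$ lies in both intervals. Finitely many pairwise intersecting intervals have a common point.

Apply Lemma A.2(a) to $K$ and each of the $\binom pk$ sets $T$ of size $k$, with $x=\log\{\binom pk/\tau\}$. Smaller sets $T$ are covered by monotonicity. So $K$ is adequate with probability at least $1-\tau$, and in that case $\check\alpha$ lies in its interval.

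(ii) Apply Lemma A.2(a) to $K$ and each non-empty $S$, with $x=|S|\log(2p/\tau)$. Outside an event of probability at most $\sum_{m\ge1}(\tau/2)^m\le\tau$, we have $\hat\ell(K)-\hat\ell(K\cup S)\le\bar\lambda|S|$ for all $|S|\le k$. By Lemma A.2(b), $\sinh\hat\zeta_K(\alpha^*)=Z/\chi_{\nu'}$ with $\nu'\ge n-k-1$. Hence $|\hat\zeta_K(\alpha^*)|\le r_n$ with probability at least $1-\tau$. On both events, Lemma 1 along the chain $S$, $S\cup K$, $K$ gives
$$|\hat\zeta_S(\alpha^*)|\le r_n+\hat\Delta(S)+\bar\lambda|S|.\qquad∎$$

### A.5 Proposition 4

(i) Since $\binom pk\le(ep/k)^k$, we have $\Delta\le(1+o(1))\delta$. By Lemma A.2(b), $\hat s_K=(\sigma_\eta/\sigma_v)(1+o_p(1))$ and $\hat\alpha_K-\alpha^*=(\sigma_\eta/\sigma_v)\,o_p(\delta)$, uniformly. The claim follows from Proposition 3(i) and the inequality $\sinh(cx)\ge c\sinh x$ for $c\ge1$ and $x\ge0$.

(ii) Rescale so that $\sigma_\eta=\sigma_v=1$, and put $\kappa=(1-\epsilon)\delta$. The treatment effects $\pm\sinh\kappa$ correspond to the error covariances
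$$\Omega_\pm=\begin{pmatrix}\cosh^2\kappa&\pm\sinh\kappa\\ \pm\sinh\kappa&1\end{pmatrix},\qquad\det\Omega_\pm=1.$$
With $u_\pm=\sqrt{\tanh\kappa}\,(\cosh\kappa,\mp1)^T$, both matrices $\Omega_\pm+u_\pm u_\pm^T$ equal $(1+\tanh\kappa)\operatorname{diag}(\cosh^2\kappa,1)$. This matrix has determinant $e^{2\kappa}$. Use (A.3) with $V=\emptyset$ and $h=k$ to obtain two mixtures $\bar{\mathbb P}_\pm$ with the same $\mathbb Q$.

The events $\{|\tilde\alpha\mp\sinh\kappa|<\sinh\kappa\}$ are disjoint, so one of them has $\mathbb Q$-probability at most $1/2$. It therefore suffices to show that $\mathrm{KL}(\bar{\mathbb P}_\pm\,\|\,\mathbb Q)\to0$. If $\log k=o(\log p)$, this follows from (A.2).

Suppose instead that $k\log(p/k^2)\ge3n$. We use Lemma A.1 with (A.1). For $|T|\le k/2$, the identity in (A.3) gives $I_T\le-\frac12\log(1-|T|/k)\le|T|/k$. With $q=1$, these terms sum to at most
$$\exp(2k^2e^{2n/k}/p)-1\le\exp(2e^{-n/k})-1\to0.$$
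For $|T|>k/2$, take $q=\epsilon/2$ and use $nI_T\le(1-\epsilon)|T|\log(p/k)$. For large $n$, these terms sum to at most
$$\frac2\epsilon\,2^k\exp\left[-\frac{\epsilon k}4\left\{\frac\epsilon2\log(p/k)-\log2\right\}\right]\to0.\qquad∎$$

### A.6 Proposition 5

(i) Let $g'$ be a kernel that defines a point of $\Psi(t)$, where $t<r$. For both $g$ and $g'$, we have $I(X_T;W\mid X_V)<r|T|$ for all non-empty $T$ outside $V$. For $g$, this follows from the uniqueness of $V$.

With finite alphabets, $(nq)^{-1}\log\mathbb EL_T^q$ does not depend on $n$ and tends to $I(X_T;W\mid X_V)$ as $q\to0$. Also $n^{-1}\log N\to r$. For a small fixed $q$, Lemma A.1 shows that the mixtures for $g$ and $g'$ are both within $o(1)$ of the same $\mathbb Q$ in total variation. Honesty under $g'$ and invariance under $g$ give the claim.

(ii) Let $K=\{j_1,\dots,j_k\}$ and $\xi_n=n^{-1/4}+|n^{-1}\log p-r|$. Write $\hat I$ for mutual information under the empirical law, and let $\hat S$ maximize $\hat I(X_S;W)-(r+\xi_n)|S|$ over $|S|\le k$. Identify $\hat S$ with the first $|\hat S|$ arguments of a kernel. Let $\hat{\mathcal C}$ consist of the values $\psi(g')$ for $g'\in\mathcal G$ with two properties:

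1. The law of $(W,X_{\hat S})$ under $g'$ is within $\xi_n$ of the empirical law in total variation.
2. $I_{g'}(X_T;W\mid X_{\hat S})\le(r+2\xi_n)|T|$ for all sets $T$ of the remaining arguments.

If $\hat S=A\cup F$ with $A\subseteq K$ and $\emptyset\ne F\subseteq K^c$, then
$$(r+\xi_n)|F|\le\hat I(X_F;W\mid X_A)\le\hat I(X_F;W,X_A).$$
For fixed $A$ and $F$, $X_F$ is independent of $(W,X_A)$. The right side is therefore at most the divergence of the empirical law of $(X_F,W,X_A)$ from its true law. On an alphabet of size $m$, this divergence exceeds $x$ with probability at most $(n+1)^me^{-nx}$ (Cover and Thomas, 2006, Theorem 11.2.1). A union bound over the at most $2^kp^{|F|}$ pairs for each size $|F|$ shows that $\hat S\subseteq K$ with probability tending to one, uniformly in $g$.

The empirical law of $(W,X_K)$ has error $O_p(n^{-1/2})$, and its entropies have error $O_p(n^{-1/2}\log n)=o_p(\xi_n)$, uniformly in $g$. Comparing $\hat S$ with $\hat S\cup T$ for $T\subseteq K\setminus\hat S$ shows that a reordering of $g$ has both properties. Hence coverage tends to one uniformly.

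If $V$ is the unique maximizer, then $\hat S=V$ with probability tending to one. Any limit point of kernels with the two properties then satisfies the constraints that define $\Psi(r)$. Compactness of $\mathcal G$ and continuity of $\psi$ give the convergence.

(iii) Take $\psi(g)=I_g(Y;D\mid X_1)$ and note that $V=\emptyset$. If $r<\mathsf C$, the compact set $\Psi(r)$ excludes zero. By (ii), the test that rejects when $0\notin\hat{\mathcal C}$ has the stated properties.

If $r>\mathsf C$, choose a finite-valued $U$ with $Y\perp D\mid U$ and $I(U;W)<r$. Let $\mu$ be the law of $U$, and let $g'$ be the law of $W$ given $U$. As in (i), the resulting mixture of null laws is within $o(1)$ of $\mathbb Q$ in total variation. Here $\mathbb Q$ is the true law, so invariance is not needed. ∎

### A.7 Post double Lasso in the numerical example

With loss $(2n)^{-1}|Y-X\theta|_2^2$ and penalty $c\sqrt{2\lambda}\,|\theta|_1$, the Lasso selects nothing if $\max_j|X_j^TY|/n<c\sqrt{2\lambda}$. Given $Y$, the variable $X_j^TY/n$ is normal with mean $\beta_j^*|Y|_2^2/\{n(1+B)\}$ and variance at most $|Y|_2^2/n^2$. Also $|Y|_2^2/n=(1+B)(1+o_p(1))$. For bounded $B$ and $\log k=o(\log p)$, union bounds over $K$ and $K^c$ give
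$$\max_j\frac{|X_j^TY|}n\le(1+o_p(1))\sqrt{2\lambda}\,\max\left\{\sqrt{\frac B{2k\lambda}},\ \sqrt{1+B}\right\}.$$
The same bound holds for $D$.

Suppose that $B/(2k\lambda)$ and $1+B$ stay below $c^2$ by a fixed margin. Then, with probability tending to one, both steps select nothing at this penalty or any higher one. The estimate is then $\hat\alpha_\emptyset=B/(1+B)+O_p(n^{-1/2})$. This covers the table in Section 3.

For Regime (ii), take $B=2uk\lambda$ with $1<u<c^2$. The bias is $2uk\lambda(1+o_p(1))$, and $u$ can be arbitrarily close to $c^2$. Moreover, $\ell(S)-\ell(K)=2u\lambda|K\setminus S|(1+o(1))$ uniformly in $S$, so $V(1+\epsilon)=K$. By Proposition 2(ii), the interval (5) has length $O_p(n^{-1/2})$. ∎
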